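\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathsf{i}}
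\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Polynomial-Time Global Algorithms and a Complexity Dichotomy for Fixed-Rank Complex Quadratic Programs with Signal Processing Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the nonconvex complex quadratic program (CQP) with modulus and argument constraints when its cost matrix has small rank $d$. The data are rational, each argument set is a finite union of arcs and points, and the input length $N$ includes $\log(1/\epsilon)$. We give deterministic algorithms that find an $\epsilon$-optimal solution in time $N^{O(d)}$ in two cases: (1) each phase is either free or fixed, while the cost matrix may be indefinite; (2) the cost matrix is negative semidefinite. If the variables share an argument set that is neither the circle nor a point, a positive semidefinite cost of rank one already makes the problem weakly NP-hard. Under the exponential time hypothesis, the exponent $O(d)$ cannot be reduced to $o(d)$. The first algorithm rests on a structure theorem by which all but $O(d)$ variables can be aligned with one vector from an $O(d)$-dimensional family. For virtual beamforming with $n$ transmitters and a fixed number $m\geq2$ of receive antennas, we reduce the time to $n^{m-1}$ times a polynomial in $\log(n/\epsilon)$ and the word length. On Rayleigh channels with the same fixed $m$, branch-and-bound with the enhanced semidefinite relaxation needs $2^{\Omega(n)}$ nodes with probability tending to one.
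\end{abstract}

\section{Introduction}

The subject of this paper is the complex quadratic program
\begin{align*}
\min_{\bx\in\C^n}~&~F(\bx):=\tfrac12\bx^\dagger\bQ\bx+\re(\bc^\dagger\bx)\tag{CQP}\\
\mbox{s.t.}~&~\bx\in\cS:=\cS_1\times\cdots\times\cS_n,
\end{align*}
where
\begin{itemize}
\item[-] $\cS_i=\{re^{\ii\theta}\mid \ell_i\leq r\leq u_i,~\theta\in\cA_i\}$ with $0\leq\ell_i\leq u_i$;
\item[-] $\cA_i$ is a nonempty finite union of closed intervals, some of which may be points; and
\item[-] $\bQ$ is Hermitian of rank at most $d$, with $d\geq1$, and $\bc\in\C^n$ is arbitrary.
\end{itemize}
We call the phase of $x_i$ \emph{free} if $\cA_i$ is the whole circle and \emph{fixed} if $\cA_i$ is one point.

Without a bound on the rank, (CQP) is NP-hard \cite{ZH}. Lu, Liu, and Zhou \cite{LLZ} introduced an enhanced semidefinite relaxation, (ECSDR), and built on it a global branch-and-bound algorithm, ECSDR-BB. Their iteration bound is exponential in $n$ and, for continuous phases, in $\log(1/\epsilon)$. In many applications, however, $n$ counts cheap antennas or reflecting elements and is large, whereas $d$ counts receive antennas or users and is small. The beamforming experiments in \cite[Table VI]{LLZ} show an iteration count that grows quickly with $n$ and depends little on the rank. This raises the question whether the exponential dependence on $n$ belongs to the problem or to the method.

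For real variables and finite alphabets much is known. Fixed-rank convex quadratic maximization takes polynomial time over binary vectors \cite{AFLS} and over phase-shift keying (PSK) vectors \cite{KK,Stevens}, where on the order of $n^{2d-1}$ candidates are examined. Real box-constrained programs of fixed rank are polynomial as well \cite{HCR}. These methods enumerate the faces of a polytope. With continuous phases there are no finitely many faces to enumerate, and the fixed-rank problem has been treated by local methods \cite{SS,TMSP}. Discretizing the phases, or using approximation schemes for sums of algebraic functions \cite{Vigneron}, costs a power of $1/\epsilon$. We know of no earlier algorithm for continuous phases that is polynomial in both $n$ and $\log(1/\epsilon)$ beyond elementary cases such as a single linear form \cite{PM}.

The contributions of this paper are threefold.
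\begin{itemize}
\item \emph{A Polynomial-Time Global Algorithm.} We solve (CQP) in time $N^{O(d)}$ if all phases are free or fixed, or if $\bQ\preceq\mathbf0$ (Theorem~\ref{thm:cqp}). In the first case the method applies to any semialgebraic requirement on $d$ linear forms in $\bx$, in the sense of weak feasibility (Theorem~\ref{thm:feas}).
\item \emph{Matching Hardness Results.} Every other common argument set makes (CQP) weakly NP-hard at rank one (Theorem~\ref{thm:np}), which gives a dichotomy. Under the exponential time hypothesis (ETH), the exponent must grow linearly with the rank (Theorem~\ref{thm:eth}).
\item \emph{A Fast Algorithm for Virtual Beamforming.} For a fixed number $m\geq2$ of receive antennas, the time drops to $n^{m-1}$ up to factors polynomial in $\log(n/\epsilon)$ and the word length (Theorem~\ref{thm:fast}). This is nearly linear for $m=2$. For each such $m$, ECSDR-BB needs exponentially many iterations on typical Rayleigh channels (Theorem~\ref{thm:bb}).
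\end{itemize}
These are complexity results. The algorithms call a decision procedure for real polynomial inequalities, and we have not implemented them.

We use the following conventions. Matrices and vectors in the input have rational real and imaginary parts. The numbers $\ell_i$, $u_i$, and $\epsilon\in(0,1)$ are rational, and the endpoints in $\cA_i$ are listed rational multiples of $\pi$. The total binary length of the input, including $\epsilon$, is $N$. A number is \emph{short} if it has $N^{O(1)}$ bits. Algorithms return exactly feasible points $x_i=r_ie^{\ii\pi\varphi_i}$ with $r_i,\varphi_i$ rational, and time means bit operations. The norm $\|\cdot\|$ is Euclidean, $\ii$ is the imaginary unit, and $\bh_i$ is the $i$-th column of $\bH$.

\section{Three Signal Processing Applications}

$\blacksquare$ \textbf{Virtual beamforming} \cite{Hong,LLZ}. Here $n$ transmitters serve a receiver with $m$ antennas. With the amplitude limits absorbed into the channel matrix $\bG=[\bg_1,\ldots,\bg_n]\in\C^{m\times n}$, the problem is
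\begin{equation}\tag{VB}
\max_{\bx}~\|\bG\bx\|^2\quad\mbox{s.t.}~|x_i|\leq1,~i=1,\ldots,n.
\end{equation}
This is (CQP) with free phases and $\bQ=-2\bG^\dagger\bG$, so $d\leq m$. Exchanging two maximizations shows that its optimal value is the square of the maximum of
\begin{equation}\label{eq:f}
f(\bv)=\sum_{i=1}^n|\bg_i^\dagger\bv|\big/\|\bv\|,\qquad\bv\in\C^m\setminus\{\mathbf0\}.
\end{equation}
Moreover, $x_i=e^{\ii\arg(\bg_i^\dagger\bv)}$ gives $\|\bG\bx\|\geq f(\bv)$. Maximizing $f$ is also the problem of finding the first complex $L_1$ principal component \cite{TMSP}.

$\blacksquare$ \textbf{Constant-envelope precoding} \cite{ML}. To deliver symbols $\by$ to $d$ users, a base station minimizes $\|\bH\bx-\by\|^2$ over $|x_i|=1$. Now $\bQ\succeq\mathbf0$, and replacing the circles by discs can change the optimal value. Unimodular radar code design \cite{SS} in white noise plus clutter of rank $d$, with no similarity constraint, has the same form, because the diagonal of $\bQ$ only adds a constant.

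$\blacksquare$ \textbf{Reflecting surfaces} \cite{WZ}. With $K$ single-antenna users, $M$ transmit antennas, and a surface of $n$ elements, the $KM$ effective channel coefficients are a constant plus $\bH\bx$. The values of $\bH\bx$ for which given signal-to-interference-plus-noise ratios can be met within a power budget form a set $\cY$. It is described by polynomial inequalities with $2KM$ auxiliary real beamforming variables. The task is to find $\bx\in\cS$ with $\bH\bx\in\cY$.

\section{The Structure of the Reachable Set}\label{sec:structure}

In this section $\bH\in\C^{d\times n}$, and every $\cS_i$ is either an annulus (free phase) or the real segment $[\ell_i,u_i]$ (fixed phase, after a rotation). Circles and discs count as annuli. We show that the generally nonconvex set $\bH\cS$ is approximately covered by $n^{O(d)}$ families with $O(d)$ parameters each.

\subsection{Aligned Variables}

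We say that $x_i$ is \emph{aligned} with $z_i\in\C$ if it maximizes $\re(\bar z_ix)$ over $x\in\cS_i$. If $\re z_i\neq0$, the aligned point is unique. It is $u_iz_i/|z_i|$ for an annulus, and it is $u_i$ or $\ell_i$ for a segment according as $\re z_i$ is positive or negative.

\begin{theorem}\label{thm:align}
Let $\by\in\C^d$ and $\ba\in\C^n$, and let $\bx$ minimize $\Phi(\bx)=\frac12\|\bH\bx-\by\|^2-\re(\ba^\dagger\bx)$ over $\cS$. Put $\bz=\bH^\dagger(\by-\bH\bx)+\ba$. Then $x_i$ is aligned with $z_i$ for all but at most $2d$ indices.
\end{theorem}
\begin{proof}
For every $\bw\in\C^n$,
\begin{equation}\label{eq:exp}
\Phi(\bx+\bw)-\Phi(\bx)=-\re(\bz^\dagger\bw)+\tfrac12\|\bH\bw\|^2.
\end{equation}
Let $J$ be the set of indices that are not aligned, and let $i\in J$, so that $z_i\neq0$. By \eqref{eq:exp}, no feasible motion of $x_i$ alone increases $\re(\bar z_ix_i)$ to first order. If $\cS_i$ were convex, this would make $x_i$ aligned. Hence $\cS_i$ is an annulus with $\ell_i>0$. Rotating $x_i$ in both directions shows that $\bar z_ix_i$ is real, and it is nonzero. If it were positive, then $|x_i|<u_i$, and moving outward would increase it. Thus $\bar z_ix_i<0$ for all $i\in J$.

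Suppose that $|J|>2d$. The vectors $x_i\bh_i$, $i\in J$, are then linearly dependent over $\R$. Choose real numbers $\omega_i$, not all zero, with $\sum_{i\in J}\omega_ix_i\bh_i=\mathbf0$. Set $w_i=x_i(e^{\ii s\omega_i}-1)$ on $J$ and $w_i=0$ elsewhere. The point $\bx+\bw$ is feasible, $\|\bH\bw\|^2=O(s^4)$, and
\[
\re(\bz^\dagger\bw)=\sum_{i\in J}|z_ix_i|\,(1-\cos s\omega_i)
\]
is positive of order $s^2$. For small $s$, \eqref{eq:exp} contradicts minimality.
\end{proof}

The count resembles the Morse index computation for planar linkages \cite{FS}. The conclusion resembles the Shapley--Folkman lemma \cite{Starr}, with the difference that the exceptional variables stay in $\cS_i$ rather than in its convex hull.

\subsection{Removing Ties}

Alignment says nothing when $z_i=0$. A small linear term, chosen as in symbolic perturbation, leaves only a few such ties.

\begin{proposition}\label{prop:param}
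Given a short $\eta\in(0,1)$, one can compute in polynomial time a short vector $\ba\in\R^n$ and a short number $\gamma>0$ with the following property. Write $\bz(\bv)=\bH^\dagger\bv+\ba$. For every $\by^0\in\bH\cS$ there are $\bx\in\cS$, $\bv\in\C^d$, and an index set $J$ of size $\min\{n,4d\}$ such that $\|\bH\bx-\by^0\|\leq\eta$, $\|\bv\|\leq1$, and, for all $i\notin J$,
\[
|\re z_i(\bv)|\geq\gamma\quad\text{and}\quad x_i\text{ is aligned with }z_i(\bv).
\]
\end{proposition}
\begin{proof}
The functions $\re(\bh_i^\dagger\bv)$ are rational linear forms in $2d$ real variables. By Cramer's rule, any $2d+1$ of them satisfy a nontrivial linear relation with integer coefficients $\kappa_i$, where $|\kappa_i|\leq\kappa_0$ for a computable short integer $\kappa_0$. Let $K=2\kappa_0+1$ and $a_i=\mu K^i$, where the short number $\mu>0$ satisfies $4\sum_ia_iu_i\leq\eta^2$. In any such relation the highest power of $K$ dominates, so for all $\bv$,
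\[
\Big|\sum_i\kappa_i\re z_i(\bv)\Big|=\mu\Big|\sum_i\kappa_iK^i\Big|\geq\mu.
\]
With $\gamma=\mu/((2d+1)\kappa_0)$, at most $2d$ indices can therefore have $|\re z_i(\bv)|<\gamma$.

Let $\bx$ minimize $\Phi$ with $\by=\by^0$. Comparison with a preimage of $\by^0$ gives $\frac12\|\bH\bx-\by^0\|^2\leq2\sum_ia_iu_i\leq\eta^2/2$. Take $\bv=\by^0-\bH\bx$. Let $J$ contain the at most $2d$ indices just found and the at most $2d$ exceptions of Theorem~\ref{thm:align}.
\end{proof}

\subsection{A Rational Substitute for the Phase}

The aligned points involve up to $n$ different square roots. Giving each its own variable would bring the dimension back to $n$. We remove them by Newman's construction \cite{Newman}.

\begin{lemma}\label{lem:newman}
For each integer $b\geq1$ one can compute in time $b^{O(1)}$ a rational function $\rho$ of degree $O(b^2)$, with positive denominator on $[0,\infty)$, such that
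\begin{align}
0\leq1-s\rho(s^2)&\leq4^{-b}\quad(2^{-b}\leq s\leq2^b),\label{eq:sign}\\
0\leq s-s^2\rho(s^2)&\leq2^{-b}\quad(0\leq s\leq2^b).\label{eq:abs}
\end{align}
\end{lemma}
\begin{proof}
Write $p(s)=\prod_{j=-b}^b(s+2^j)^{2b}=p_0(s^2)+sp_1(s^2)$ and put $\rho=p_1/p_0$. For $s\geq0$ we have $s\rho(s^2)=(1-q)/(1+q)$ with $q=p(-s)/p(s)\in[0,1]$. If $2^{-b}\leq s\leq2^b$, some $2^j$ in the product lies in $[s,2s]$, and hence $q\leq9^{-b}$. This proves \eqref{eq:sign}. It also proves \eqref{eq:abs}, which is immediate for $s<2^{-b}$.
\end{proof}

\section{Proposed Global Algorithms}

\begin{definition}
A feasible point is \emph{$\epsilon$-optimal} if its objective value differs from the optimal value by at most $\epsilon$.
\end{definition}

Polynomial dependence on $\log(1/\epsilon)$ is the natural goal. Already for $m=1$, the maximum of \eqref{eq:f} is a sum of $n$ square roots, and no polynomial-time method is known that compares such a sum exactly with a rational number. We use the following published result.

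\begin{lemma}[{\cite[Theorem 1.1]{Renegar}}]\label{lem:renegar}
Consider a Boolean combination of $s$ polynomial equations and inequalities in $k$ real variables, with degrees at most $D$, $D\geq2$, and integer coefficients of at most $L$ bits. The existence of a real solution can be decided with $L^{O(1)}(sD)^{O(k)}$ bit operations and $(sD)^{O(k)}$ evaluations of the Boolean formula.
\end{lemma}

If some coordinates of the solutions are bounded by $2^b$, then $O(kb)$ such decisions locate these coordinates of one solution to within $2^{-b}$. We refer to this as \emph{bisection}.

\subsection{An Algorithm for Every Fixed Rank}

Let $\cY\subseteq\C^d$ be given by a Boolean combination of rational polynomial inequalities in $\re\by$, $\im\by$, and $d'$ existentially quantified real variables. The formula is part of the input, and its degrees are at most $N$. For an annulus and a segment, respectively, define
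\begin{align*}
\psi_i(z)&=u_i\,z\,\rho(|z|^2),\\
\psi_i(z)&=\tfrac{u_i+\ell_i}2+\tfrac{u_i-\ell_i}2\,(\re z)\,\rho\big((\re z)^2\big).
\end{align*}
For an index set $J$, consider the following system in $\bv$, $\by$, $(x_i)_{i\in J}$, and the $d'$ auxiliary variables:
\begin{equation}\label{eq:system}
\begin{gathered}
\|\bv\|\leq1,\qquad\by\in\cY,\qquad x_i\in\cS_i~~(i\in J),\\
|\re z_i(\bv)|\geq\gamma~~(i\notin J),\\
\Big\|\sum_{i\in J}\bh_ix_i+\sum_{i\notin J}\bh_i\psi_i(z_i(\bv))-\by\Big\|\leq3\eta.
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{Algorithm 1: Reaching a Semialgebraic Set}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\bH$, $\cS$ with free or fixed phases, $\cY$, and $\epsilon$. Set $\eta=\epsilon/6$.
\STATE Absorb each fixed phase into its column of $\bH$, and round that column so that $\bH\bx$ changes by at most $\eta$ on $\cS$.
\STATE Compute $\ba$ and $\gamma$ from Proposition~\ref{prop:param}.
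\STATE Choose $b=N^{O(1)}$ such that $2^{-b}\leq\gamma$, $\|\bh_i\|+a_i\leq2^b$ for all $i$, and $4^{-b}\sum_iu_i\|\bh_i\|\leq\eta$. Compute $\rho$.
\FOR{each $J$ of size $\min\{n,4d\}$}
\IF{\eqref{eq:system} has a solution}
\STATE Locate $\bv$ and $(x_i)_{i\in J}$ by bisection. Align the other $x_i$ with $z_i(\bv)$. Round, restore the fixed phases, and \textbf{return} $\bx$.
\ENDIF
\ENDFOR
\STATE \textbf{return} ``unreachable''.
\end{algorithmic}
\medskip

\begin{theorem}\label{thm:feas}
Suppose that every phase is free or fixed. In time $N^{O(d+d')}$, Algorithm 1 either returns $\bx\in\cS$ with $\dist(\bH\bx,\cY)\leq\epsilon$ or correctly reports that $\bH\cS\cap\cY=\emptyset$.
\end{theorem}

The proof is in Appendix~\ref{app:feas}. The theorem covers the reflecting-surface problem for fixed $K$ and $M$, up to an $\epsilon$-perturbation of the effective channels. Our main result follows and is proved in Appendix~\ref{app:cqp}.

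\begin{theorem}\label{thm:cqp}
Let $\operatorname{rank}\bQ\leq d$. An $\epsilon$-optimal solution of (CQP) can be computed deterministically in time $N^{O(d)}$ if
\begin{itemize}
\item[(a)] every phase is free or fixed, or
\item[(b)] $\bQ\preceq\mathbf0$.
\end{itemize}
\end{theorem}

\subsection{A Faster Algorithm for Virtual Beamforming}\label{sec:fast}

For (VB) we branch on the receive vector $\bv$ instead of on the $n$ phases. The aim is to cover an optimal $\bv$ by a cell on which every term of \eqref{eq:f} is either negligible or has a rapidly converging Taylor series. Covers whose size is logarithmic in the accuracy are familiar from complex cellular decompositions \cite{BN}. Passing expansions down a quadtree is an idea of the fast multipole method \cite{GR}.

Fix $m\geq2$ and put $k=m-1$. Scale $\bG$ so that its entries have modulus at most $1/m$. Some optimal $\bv$ has one entry equal to $1$ and all others of modulus at most $1$. We try each position for that entry and write $\bv=(1,\bz)$ with $\bz\in\C^k$. Define the affine forms
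\[
\lambda_i=\bg_i^\dagger(1,\bz)~~(i\leq n),\qquad\lambda_{n+j}=z_j~~(j\leq k).
\]
Let $\delta\in(0,1)$ be a small power of two, $\kappa=2^{-k-5}$, and $\mathbb B=\{t\in\C\mid|\re t|\leq1,~|\im t|\leq1\}$. Initially all of $z_1,\ldots,z_k$ are \emph{open} variables. Algorithm 2 consists of the following rules.

\textbf{Pivoting Rule.} A pivot chooses a form $\lambda_p$, an open variable whose coefficient $\alpha$ in $\lambda_p$ is nonzero, a power of two $r\in(\kappa\delta2^{-k-1},\kappa]$, and a Gaussian integer $\omega$ with $|\omega|\leq2/\kappa+1$. It eliminates that open variable through the equation
\begin{equation}\label{eq:pivot}
\lambda_p=\alpha r(\omega+t),
\end{equation}
where $t\in\mathbb B$ is a new \emph{box} variable. We enumerate all sequences of $k-1$ pivots. Each sequence leaves one open variable $s$, and
\[
\lambda_i=\alpha_is+\beta_i+\sum_{j<k}\tau_{ij}t_j,\qquad e_i:=\sqrt2\sum_{j<k}|\tau_{ij}|.
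\]

\textbf{Branching Rule.} For each sequence we build a quadtree on $s\in\mathbb B$. For a square $T$ with center $s_T$ and circumradius $r_T$, put
\[
V_i=|\alpha_i|r_T+e_i,\qquad M_i=\max\{|\alpha_is_T+\beta_i|,\delta\}.
\]
A square inherits a list of indices and a polynomial $P$ from its parent. The root receives $\{1,\ldots,n\}$ and the constant $2n\delta$. Each listed index with $V_i\leq M_i/4$ is \emph{settled}: it is removed from the list, and a polynomial that approximates $|\lambda_i|$ within $2\delta$ on the cell $\mathbb B^{k-1}\times T$ is added to $P$. If the list is now empty, $T$ is a leaf. Otherwise $T$ is discarded if some remaining index has $|\alpha_i|r_T\leq e_i$, and it is split into four squares if none has.

\textbf{Selection Rule.} On each leaf cell we maximize $P/\|\bv\|$ to within $\delta$, using Lemma~\ref{lem:renegar}. We take a nearly maximizing $\bv$ in the best leaf and return $x_i=e^{\ii\arg(\bg_i^\dagger\bv)}$, suitably rounded.

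\begin{theorem}\label{thm:fast}
Fix $m\geq2$, and suppose that each entry of $\bG$ has at most $L$ bits. With a suitable $\delta$, Algorithm 2 returns an $\epsilon$-optimal solution of (VB) in time
\[
O\big(n^{m-1}(L+\log(n/\epsilon))^{C}\big),
\]
where $C$ and the implied constant depend only on $m$.
\end{theorem}

The proof is in Appendix~\ref{app:fast}. The exponent of $n$ is about half of that in the finite-alphabet enumerations \cite{KK,Stevens}. The reason is that $|\lambda_i|$ is singular only on a complex hyperplane, whereas a PSK decision changes across real hyperplanes.

\section{Lower Bounds and Comparison with ECSDR-BB}

\subsection{Restricted Phases}

Theorem~\ref{thm:align} fails for an arc because both endpoints can be strict local maximizers of a linear function. This is enough to extend the familiar reduction for binary variables.

\begin{theorem}\label{thm:np}
Fix an argument set $\cA$ that is neither the circle nor a point. For some $\epsilon>0$ depending only on $\cA$, it is NP-hard to find an $\epsilon$-optimal solution of (CQP) with $\cA_i=\cA$, $\ell_i=u_i=1$, and $\bQ\succeq\mathbf0$ of rank one.
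\end{theorem}
\begin{proof}
Let $p\neq q$ be the endpoints, on the unit circle, of an open arc in the complement of $\cA$. Put $w=(p+q)/2$ and $\xi_i=2(x_i-w)/(q-p)$. Every feasible $\xi_i$ lies on one circle of radius $R=2/|p-q|$ through $\pm1$, and all of them lie on the same closed side of the real axis. Both $\pm1$ are feasible. The law of sines gives $|\xi_i-1||\xi_i+1|=2R|\im\xi_i|$. The larger factor on the left is at least $1$, so $\xi_i$ is within $2R|\im\xi_i|$ of some $\sigma_i\in\{\pm1\}$.

Take an instance $a_1,\ldots,a_n$ of the NP-complete problem Partition, with positive integers $a_i$, and let $Z=\sum_ia_i\xi_i$. If a partition exists, $Z=0$ is feasible. If none exists, then $|\im Z|=\sum_ia_i|\im\xi_i|$ gives
\[
1\leq\Big|\sum_ia_i\sigma_i\Big|\leq|Z|+2R|\im Z|\leq(1+2R)|Z|.
\]
Hence the minimum of $|\sum_ia_i(x_i-w)|=|Z|/R$ is either $0$ or at least $c_0=1/(R(1+2R))$. Round $w$ to a rational point within $c_0/(4\sum_ia_i)$. Up to a constant, $\frac12|\sum_ia_i(x_i-w)|^2$ is then an objective of the required form, and any $\epsilon\leq c_0^2/8$ separates the two cases.
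\end{proof}

The reduction uses large integers, so the hardness is weak: it concerns exponentially small relative accuracy. Together with Theorem~\ref{thm:cqp}(a), it gives the dichotomy.

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$, and fix $d\geq1$ and $\cA$. Problem (CQP) with $\operatorname{rank}\bQ\leq d$ and all $\cA_i=\cA$ can be solved to $\epsilon$-optimality in time polynomial in $N$ if and only if $\cA$ is the whole circle or a single point.
\end{corollary}

\subsection{Dependence on the Rank}

\begin{theorem}\label{thm:eth}
Assume ETH. For no computable function $h$ is there an algorithm that finds an $\epsilon$-optimal solution of (VB) in time $h(m)(N+1/\epsilon)^{o(m)}$.
\end{theorem}

The proof is in Appendix~\ref{app:eth}. Since (VB) falls under both cases of Theorem~\ref{thm:cqp}, the exponent there is optimal up to a constant factor under ETH. Related bounds for real zonotopes appear in \cite{FGHS}. The complex case needs an additional device that keeps the maximizer nearly real.

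\subsection{Comparison with ECSDR-BB}

A node of ECSDR-BB is a \emph{polar box}, given by an argument set $\cA_i$ and a modulus interval $\mathcal B_i\subseteq[0,1]$ for each variable. For (VB), its bound \cite{LLZ} is the maximum of $\operatorname{Trace}(\bG\bX\bG^\dagger)$ subject to $\bX\succeq\bx\bx^\dagger$ and
\begin{align*}
(x_i,r_i)&\in\operatorname{conv}\{(re^{\ii\theta},r)\mid r\geq0,~\theta\in\cA_i\},\\
(X_{ii},r_i)&\in\operatorname{conv}\{(r^2,r)\mid r\in\mathcal B_i\}.
\end{align*}

\begin{theorem}\label{thm:bb}
Fix $m\geq2$, and let $\bG$ have independent $\mathcal{CN}(0,1)$ entries. With probability tending to one as $n\to\infty$, every cover of the feasible set of (VB) by polar boxes whose bounds are at most $1.01$ times the optimal value has at least $2^{n/2500}$ members.
\end{theorem}

The proof is in Appendix~\ref{app:bb}, and the constant has not been optimized. The terminal nodes of ECSDR-BB form such a cover whenever its tolerance is at most one percent of the optimal value. No other rule for branching on arguments and moduli, or for selecting nodes, avoids the exponential growth.

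\section{Conclusions}

At fixed rank, the complexity of (CQP) is governed by the argument sets and the sign of $\bQ$. Free or fixed phases, or a concave objective, give algorithms that are polynomial in the input length and in $\log(1/\epsilon)$. Any other common argument set gives weak NP-hardness with one positive eigenvalue. For virtual beamforming with a fixed number of receive antennas, the exponential growth of ECSDR-BB is therefore due to the method. Two questions remain open: whether the exponent $m-1$ can be lowered for $m\geq3$, and whether Algorithm 2 can be made competitive in practice by replacing Lemma~\ref{lem:renegar} with numerical polynomial optimization.

\appendices

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}

Let $\bH$ denote the matrix after Line 2. If $\|\bv\|\leq1$ and $|\re z_i(\bv)|\geq\gamma$, then $|\re z_i(\bv)|$ and $|z_i(\bv)|$ lie in $[2^{-b},2^b]$. By \eqref{eq:sign}, $\psi_i(z_i(\bv))$ is within $4^{-b}u_i$ of the aligned point. Replacing the aligned points by the $\psi_i$ thus changes $\bH\bx$ by at most $\eta$.

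Suppose that the original instance reaches $\cY$. Then some $\by^0\in\bH\cS$ is within $\eta$ of a point of $\cY$. Proposition~\ref{prop:param} supplies $J$, $\bv$, and $\bx$, and the three errors of size $\eta$ show that \eqref{eq:system} has a solution. The answer ``unreachable'' is therefore always correct.

Conversely, take a solution of \eqref{eq:system} and align the variables outside $J$. The image of this point is within $4\eta$ of $\cY$, and it is within $5\eta$ under the original matrix. Since $|\re z_i(\bv)|\geq\gamma$, the aligned points are locally Lipschitz in $\bv$ with a short constant. Bisection to $N^{O(1)}$ bits, followed by rounding to feasible polar coordinates, therefore adds an error of at most $\eta$.

There are at most $n^{4d}$ sets $J$. System \eqref{eq:system} has at most $12d+d'$ real variables. After squaring the norms and clearing the positive denominators, it has $N^{O(1)}$ polynomials of degree $N^{O(1)}$ with short coefficients. Expanding them and applying Lemma~\ref{lem:renegar} takes time $N^{O(d+d')}$.

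\section{Proof of Theorem~\ref{thm:cqp}}\label{app:cqp}

A Hermitian matrix has a nonsingular principal submatrix $\bQ_{II}$ whose order equals its rank. With $\bH=\bQ_{I,:}$ we have $\bQ=\bH^\dagger\bQ_{II}^{-1}\bH$, and this factorization can be computed in polynomial time.

\textbf{Case (a).} Append the row $\bc^\dagger$ to $\bH$ to obtain $\tilde\bH$. Then $F(\bx)=\tilde F(\tilde\bH\bx)$ for a quadratic $\tilde F$ in at most $d+1$ complex variables. Let the short number $\Lambda\geq1$ bound $|F|$ on $\cS$ and the Lipschitz constant of $\tilde F$ on a ball containing the unit neighborhood of $\tilde\bH\cS$. Apply Theorem~\ref{thm:feas} to $\cY=\{\tilde F\leq\theta\}$ with tolerance $\epsilon/(2\Lambda)$. It either finds $\bx\in\cS$ with $F(\bx)\leq\theta+\epsilon/2$ or shows that the optimal value exceeds $\theta$. A binary search on $\theta$, stopped at width $\epsilon/2$, gives an $\epsilon$-optimal point.

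\textbf{Case (b).} Now $\bM=-\bQ_{II}\succ\mathbf0$, and
\[
\tfrac12\by^\dagger\bM^{-1}\by=\max_{\bv}\big\{\re(\bv^\dagger\by)-\tfrac12\bv^\dagger\bM\bv\big\}.
\]
Put $\bz(\bv)=\bH^\dagger\bv-\bc$ and $\sigma_i(z)=\max_{x\in\cS_i}\re(\bar zx)$. Then
\begin{equation}\label{eq:dual}
\max_{\cS}(-F)=\max_{\bv}\Big\{\sum_i\sigma_i(z_i(\bv))-\tfrac12\bv^\dagger\bM\bv\Big\}.
\end{equation}
The maximum is attained at $\bv=\bM^{-1}\bH\bx$ for an optimal $\bx$, hence in a ball of short radius. For any $\bv$, a point $\bx$ that attains the $\sigma_i$ has $-F(\bx)$ at least as large as the expression in braces. It thus suffices to maximize that expression to within $\epsilon/2$.

Split each $\cA_i$ into points and arcs of length at most $\pi/2$. Move their endpoints to rational points of the unit circle within distance $2^{-b}$, where $b=N^{O(1)}$ is large enough to preserve their cyclic order. This changes $\sigma_i(z)$ by $O(2^{-b}u_i|z|)$. Call $\ell_ip$ and $u_ip$ \emph{corners} when $p$ is an endpoint. If $\arg z$ lies in one of the arcs, then $\sigma_i(z)=u_i|z|$. Otherwise $\sigma_i(z)$ is the largest value of $\re(\bar zq)$ over the corners $q$.

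The applicable formula is determined by the signs of $\im(\bar z_ip)$ for endpoints $p$ and of $\re(\bar z_i(q-q'))$ for pairs of corners. These are $N^{O(1)}$ affine functions of at most $2d$ real variables. They realize $N^{O(d)}$ sign vectors, which we list by adding one function at a time and testing with Lemma~\ref{lem:renegar}.

For each sign vector, the objective in \eqref{eq:dual} is a quadratic plus a sum of terms $u_i|z_i(\bv)|$. Replace $|z_i|$ by $|z_i|^2\rho(|z_i|^2)$. By \eqref{eq:abs}, a suitable $b=N^{O(1)}$ makes the total error at most $\epsilon/8$ on the ball. The result is a rational function of degree $N^{O(1)}$ in at most $2d$ variables. Lemma~\ref{lem:renegar} and bisection maximize it on each cell to the required accuracy in time $N^{O(d)}$.

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Let $b=L+\log(n/\epsilon)$ and $\delta=2^{-\Theta(b)}$. All constants may depend on $m$. Let $(1,\bz^*)$ be optimal with $|z_j^*|\leq1$, and put $\mu_i=\max\{|\lambda_i(\bz^*)|,\delta\}\leq1$.

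\textbf{A good pivot sequence exists.} At each step, choose the form $\lambda_p$ and the open variable whose coefficient $\alpha$ maximizes $|\alpha|/\mu_p$. Let $R=\mu_p/|\alpha|$. Each open variable is itself one of the forms, so $R\leq1$. Since $\alpha$ is the largest open coefficient of $\lambda_p$, a pivot at most doubles the largest modulus of an open coefficient. Hence $|\alpha|\leq2^k$ and $R\geq\delta2^{-k}$.

Choose $r\in(\kappa R/2,\kappa R]$, and let $\omega$ be a Gaussian integer nearest to $\lambda_p(\bz^*)/(\alpha r)$. The latter number has modulus below $2/\kappa$. The pivot is therefore admissible, and $\bz^*$ corresponds to a value $t\in\mathbb B$ in \eqref{eq:pivot}.

Let $\alpha'$ be the coefficient of the eliminated variable in $\lambda_i$. The new expression for $\lambda_i$ is
\[
\lambda_i-(\alpha'/\alpha)\lambda_p+\alpha'r(\omega+t).
\]
The choice of pivot gives $|\alpha'/\alpha|\leq\mu_i/\mu_p$ and $|\alpha'|r\leq\kappa\mu_i$. Suppose that, for all $i$, the moduli of the box coefficients of $\lambda_i$ sum to at most $\theta\mu_i$. After the pivot they then sum to at most $(2\theta+\kappa)\mu_i$. After $k-1$ pivots the factor is below $2^{k-1}\kappa=1/64$, and so
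\begin{equation}\label{eq:thin}
e_i\leq\mu_i/32\quad\text{for all }i.
\end{equation}

\textbf{The optimum is never discarded.} Consider this sequence and a square $T$ containing the value of $s$ at $\bz^*$. We have $\mu_i\leq M_i+V_i$. If $|\alpha_i|r_T\leq e_i$, then \eqref{eq:thin} gives $V_i\leq\mu_i/16$, whence $V_i\leq M_i/15$. Such an index is settled and cannot cause $T$ to be discarded.

\textbf{The trees are small.} For any pivot sequence, all coefficients have $O(b)$ bits. Suppose that $T$ is split while $i$ remains on its list. Then $e_i<|\alpha_i|r_T$ and $M_i<4V_i<8|\alpha_i|r_T$. Therefore
\[
|s_T+\beta_i/\alpha_i|<8r_T,\qquad r_T>\delta/(8|\alpha_i|).
\]
For each $i$, this allows $O(1)$ squares on each of $O(b)$ levels. The number of squares and the total length of their lists are thus $O(nb)$. In particular, $\bz^*$ lies in some leaf cell.

\textbf{The polynomials are cheap.} Let $i$ be settled on $T$, and put $\lambda^0=\alpha_is_T+\beta_i$. If $|\lambda^0|\leq\delta$, then $|\lambda_i|\leq2\delta$ on the cell, and we use the zero polynomial. Otherwise $\lambda_i=\lambda^0(1+\xi)$, where $\xi$ is affine and $|\xi|\leq1/4$. Then
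\[
|\lambda_i|=|\lambda^0|\sqrt{1+q},\qquad q=2\re\xi+|\xi|^2,\quad|q|\leq\tfrac9{16}.
\]
The first $O(b)$ terms of the binomial series give an error of at most $\delta$. Express the polynomial in coordinates that identify the cell with $[-1,1]^{2k}$, and round its coefficients to a common grid of spacing $2^{-O(b)}$, at a further error of at most $\delta$.

Passing $P$ to a child is an exact dyadic substitution, so its coefficients have $O(b^2)$ bits throughout. Each test in the branching rule involves a bounded number of square roots and is decided by Lemma~\ref{lem:renegar}. Every square and every list entry thus costs $b^{O(1)}$ operations.

\textbf{Accuracy and total time.} On a leaf cell,
\[
0\leq P-\sum_{i\leq n}|\lambda_i|\leq4n\delta,\qquad\|\bv\|\geq1.
\]
Hence $f\leq P/\|\bv\|\leq f+4n\delta$. Testing $P^2\geq\theta^2\|\bv\|^2$ by Lemma~\ref{lem:renegar} and searching on $\theta$ costs $b^{O(1)}$ per leaf. The selected point has $f(\bv)\geq\max f-O(n\delta)$. Since $f\leq n$, the loss in (VB) is $O(n^2\delta)$. A suitable $\delta=2^{-\Theta(b)}$ makes this at most $\epsilon$ after the scaling is undone. There are $O((nb)^{k-1})$ pivot sequences, each costing $nb^{O(1)}$, which gives $n^kb^{O(1)}$ in total.

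\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

Under ETH, the existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $h(k)\nu^{o(k)}$ \cite{CHKX}. Let the vertices be $1,\ldots,\nu$, with $\nu\geq3$ and $2\leq k\leq\nu$. We construct an instance with $m=k+1$ for which $N$ and $1/\epsilon$ are polynomial in $\nu$.

\textbf{A real problem.} Attach the following finite sets to linear forms in $\bt\in\R^k$. The form $t_p$ receives $\{1,\ldots,\nu\}\cup\{\pm3\nu\}$. For each ordered pair $p\neq q$ and each sign $\sigma$, the form $t_p+\sigma\nu t_q$ receives
\[
\{a+\sigma\nu a'\mid a,a'\text{ adjacent}\}\cup\{\pm5\nu^2\}.
\]
Let $E(\bt)$ be the sum of the squared distances of the forms from their sets. A clique gives $E(\bt)=0$ with $\|\bt\|\leq k\nu$.

Conversely, suppose that $E(\bt)<\eta^2$ with $\eta=1/(\nu+2)$. Each $t_p$ is within $\eta$ of an integer $a_p$ in its set. The integer $a_p+\nu a_q$ is at distance less than $1$ from its set and so belongs to it. If $|a_q|=3\nu$, then $|a_p+\nu a_q|$ lies strictly between $\nu^2+\nu$ and $5\nu^2$, which is impossible. Thus all $a_p$ are vertices, and uniqueness of the representation $a+\nu a'$ makes them pairwise adjacent.

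For a set $A=\{a_1<\cdots<a_l\}$ with $a_1=-a_l$,
\begin{align*}
s^2-\dist(s,A)^2&=\max_j(2a_js-a_j^2)\\
&=\sum_{j<l}(a_{j+1}-a_j)\Big|s-\frac{a_j+a_{j+1}}2\Big|-a_l^2.
\end{align*}
The squares of our forms add up to $C\|\bt\|^2$, where $C=1+2(k-1)(1+\nu^2)$. Summation therefore gives
\begin{equation}\label{eq:pl}
C\|\bt\|^2-E(\bt)=\sum_jw_j|\lambda_j(\bt)-\beta_j|-\phi,
\end{equation}
with polynomially many real linear forms $\lambda_j$, weights $w_j>0$, and $\phi\geq0$. Let $B$ be a polynomially bounded integer that is at least $C$, $k\nu$, and $\sum_jw_j(\|\lambda_j\|+|\beta_j|)$.

\textbf{Keeping the maximizer nearly real.} For a unit vector $\bv=(v_0,\bv')\in\C^{k+1}$, normalized by $v_0\geq0$, define
\[
f_0=(k^2-k)|v_0|+\tfrac12\sum_{p=1}^k\big(|v_0+\ii kv_p|+|v_0-\ii kv_p|\big).
\]
Write this as $\sum_l\omega_lm_l$, where the $m_l$ are the moduli. Since $\sum_l\omega_l=\sum_l\omega_lm_l^2=k^2$,
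\[
k^2-f_0=\tfrac12\sum_l\omega_l(m_l-1)^2.
\]
The two moduli belonging to $p$ have sum at most $4k$, and their squares differ by $4kv_0|\im v_p|$. For real $\bv$, every $|m_l-1|$ is at most $k^2\|\bv'\|^2$. Hence
\begin{align}
f_0&\leq k^2-v_0^2\|\im\bv'\|^2/8,\label{eq:f0up}\\
f_0&\geq k^2-k^6\|\bv'\|^4/2\quad\text{for real }\bv.\label{eq:f0low}
\end{align}

\textbf{The instance.} Let $\delta=\eta^2/(16B^2)$, let $R\geq5B$ be an integer, and define
\[
f=f_0+2C\delta|v_0|+\frac\delta{R^2}\sum_jw_j|R\lambda_j(\bv')-\beta_jv_0|.
\]
On the unit sphere this has the form \eqref{eq:f} with rational columns. Put $\Gamma=k^2+\delta(2C+\phi/R^2)$, $D=R^2(f-\Gamma)/\delta$, and $\bz=R\bv'=\bt+\ii\bs$. With $\chi=\|\bz\|^2/R^2$ we have $\chi/2\leq1-v_0\leq(\chi+\chi^2)/2\leq\chi$.

If $\|\bz\|\geq3B$, then $D\leq-C\|\bz\|^2+B\|\bz\|+B\leq-1$. If $\|\bz\|\leq3B$, then $v_0^2\geq1/2$, and \eqref{eq:pl} and \eqref{eq:f0up} give
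\begin{align*}
D&\leq-E(\bt)+B\|\bs\|-\frac{\|\bs\|^2}{16\delta}+\frac{9B^3}{R^2}\\
&\leq-E(\bt)+\frac{\eta^2}4+\frac{9B^3}{R^2}.
\end{align*}
If $\bt$ encodes a clique and $\bs=\mathbf0$, then \eqref{eq:pl} and \eqref{eq:f0low} give
\[
D\geq-(k^6B^4/\delta+2B^5)/R^2.
\]
Choose $R$ polynomial in $\nu$ so that both terms with denominator $R^2$ are at most $\eta^2/4$ in magnitude. Then $\max D\geq-\eta^2/4$ if a clique exists, and $\max D\leq-\eta^2/2$ otherwise. Since $\max f\geq k^2$, the optimal values of (VB) in the two cases are separated by a known gap of inverse polynomial size. An $\epsilon$-optimal solution with $\epsilon$ equal to half this gap decides the clique problem.

\section{Proof of Theorem~\ref{thm:bb}}\label{app:bb}

All asymptotic statements hold with probability tending to one and do not depend on the cover. By the uniform law of large numbers on the unit sphere of $\C^m$, the optimal value of (VB) is $(\pi/4+o(1))n^2$.

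Put $\varrho_i=(|G_{1i}|^2+|G_{2i}|^2)^{1/2}$, and define $\vartheta_i\in(0,\pi/2)$ by $\cos\vartheta_i=|G_{1i}|/\varrho_i$. Consider the $2^n$ feasible points
\[
x_i=e^{-\ii\arg G_{1i}}e^{\pm\ii\vartheta_i},\qquad i=1,\ldots,n.
\]
Let $\eta=1/2500$, and suppose that a polar box contains more than $2^{(1-\eta)n}$ of them. Because the box is a product, it contains both values of $x_i$ for all $i$ in a set $I$ with $|I|>(1-\eta)n$. For $i\in I$, set
\[
x_i=e^{-\ii\arg G_{1i}}\cos\vartheta_i,\qquad w_i=e^{-\ii\arg G_{2i}}\sin\vartheta_i.
\]
For $i\notin I$, let $x_i$ be the one value in the box and set $w_i=0$. Then $\bx$, $\bX=\bx\bx^\dagger+\bw\bw^\dagger$, and $r_i=1$ are feasible for the relaxation. Indeed, $X_{ii}=1$, and each $x_i$ with $i\in I$ is the midpoint of two points of the box.

By the law of large numbers, the averages of $|G_{1i}|\cos\vartheta_i$ and of $|G_{2i}|\sin\vartheta_i$ both tend to $\mu=\mathbb E\varrho_1/2=3\sqrt\pi/8$. By the Cauchy--Schwarz inequality, $\sum_{i\notin I}|G_{ji}|\leq(\sqrt\eta+o(1))n$ for $j=1,2$, uniformly in $I$. The bound of the box is therefore at least
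\begin{align*}
&|(\bG\bx)_1|^2+|(\bG\bw)_2|^2\\
&\quad\geq\big((\mu-2\sqrt\eta)^2+(\mu-\sqrt\eta)^2-o(1)\big)n^2>0.80\,n^2.
\end{align*}
Since $1.01\pi/4<0.794$, this box cannot belong to the cover. Each member of the cover thus contains at most $2^{(1-\eta)n}$ of the $2^n$ points, and at least $2^{\eta n}$ members are needed.

\end{document}
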